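# Rigidity of the Lipschitz distance on metrics and hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The metrics on a set that are bi-Lipschitz equivalent to a given one, taken up to a scalar factor, form a metric space under the Lipschitz distance. If the given metric is an ultrametric, so do the equivalent ultrametrics, or hierarchies. This note asks how much these spaces remember. For complete underlying spaces with at least four points, every surjective isometry between two of them is induced by a unique bi-Lipschitz bijection of the underlying spaces. A map that is isometric and surjective up to an additive error $\varepsilon$ lies within $500\varepsilon$ of such an induced map. In particular, the only isometries of the space of classification trees on $n\ge4$ objects onto itself are the relabellings. Among maps from the metrics on these objects to the trees, single link clustering has the least error $\varepsilon$, up to an absolute constant factor.

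*Mathematics Subject Classification 2020:* 51F30, 54E35, 62H30.

*Key words & Phrases:* Lipschitz distance, ultrametric, isometry group, Banach–Stone theorem, Hyers–Ulam stability, single link clustering.

## 1. Spaces of metrics and of hierarchies.

Let $(M,d)$ be a metric space with at least two points, finite or not. A *pair* is a two-element subset $p=xy$ of $M$, and $a(p)$ stands for $a(x,y)$. As in [Hazewinkel, 1995], the distortion and the Lipschitz distance of two metrics $a,b$ on $M$ are

$$D(a,b)=\sup_p\frac{a(p)}{b(p)},\qquad \delta_L(a,b)=\log\big(D(a,b)D(b,a)\big).\tag{1.1}$$

Let $\operatorname{Met}(M)$ be the set of metrics at finite Lipschitz distance from $d$, with proportional metrics identified. It is a metric space under $\delta_L$. If $d$ is an ultrametric, let $\operatorname{Hier}(M)$ be the subspace of ultrametrics. For finite $M$ these are the spaces of all metrics and of all classification trees on $M$.

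Hazewinkel determined the distance from a point of the first space to the second. Here the question concerns the spaces themselves. Forget that their points are metrics, and keep only the numbers $\delta_L(a,b)$. Can $M$ be recovered?

A bi-Lipschitz bijection $\varphi:M\to N$ induces a surjective isometry $\varphi_*$ between the corresponding spaces, by $(\varphi_*a)(\varphi x,\varphi y)=a(x,y)$. For $\varepsilon\ge0$, an *$\varepsilon$-isometry* is a map $T$, not necessarily continuous, that changes no distance by more than $\varepsilon$ and whose image comes within $\varepsilon$ of every point of the target.

1.2. *Theorem.* Let $M$ and $N$ be complete metric spaces, and let $M$ have at least four points. Let $T$ be an $\varepsilon$-isometry from $\operatorname{Met}(M)$ or $\operatorname{Hier}(M)$ to $\operatorname{Met}(N)$ or $\operatorname{Hier}(N)$. Then there is a unique bi-Lipschitz bijection $\varphi:M\to N$ such that

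$$\delta_L(Ta,\varphi_*a)\le500\,\varepsilon\qquad\text{for all }a.$$

No compactness, boundedness or separability is assumed. The constant has not been optimized.

1.3. *Corollary.* Let $M,N$ be complete and have at least four points. The group of surjective isometries of $\operatorname{Met}(M)$ is the group of bi-Lipschitz bijections of $M$. If $\operatorname{Met}(M)$ and $\operatorname{Met}(N)$ are at finite Gromov–Hausdorff distance, then $M$ and $N$ are bi-Lipschitz equivalent, and the two spaces are isometric. For ultrametric $M,N$ the same holds with $\operatorname{Hier}$ in place of $\operatorname{Met}$.

The corollary follows because a Gromov–Hausdorff distance less than $r$ yields a $2r$-isometry [Burago, Burago, and Ivanov, 2001, Corollary 7.3.28].

1.4. *Remark.* The closest earlier results are the Banach–Stone theorems for spaces of metrics under the supremum norm [Shanks, 1944; Koshino, 2025]. In particular, [Koshino, 2026, Theorem B] recovers a bounded metric space, up to bi-Lipschitz equivalence, from its Lipschitz pseudometrics. That theorem concerns exact isometries for the supremum norm, and assumes that they preserve a class of norm-attaining pseudometrics.

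The Lipschitz distance is a restriction of Hilbert's projective metric on positive functions; compare [Acosta-Portilla, 2026] for norms. Hilbert isometries of the whole interior of a cone are studied in [Walsh, 2018; Lemmens, Roelands, and Wortel, 2014; Kandić and Roelands, 2026]. The alternative between preserving and reversing the order, used below, is modelled on Walsh's theorem. These results do not apply here, since the metrics fill only part of the cone of positive functions and the ultrametrics do not even form a convex set.

For finite $M$, $\operatorname{Hier}(M)$ is, after taking logarithms, the tree space with the tropical metric of [Monod, Lin, Yoshida, and Kang, 2018]. The isometries of tree space were determined in [Grindstaff, 2019] for a different metric, that of Billera, Holmes and Vogtmann. A relative of 1.3 for marked graphs is [Francaviglia and Martino, 2012]. The stability question goes back to [Hyers and Ulam, 1945].

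The proof has three stages. Sections 3 and 4 recover the asymmetric quantity $D$ from its symmetrization $\delta_L$, up to a reversal of the arguments. Section 5 excludes the reversal. Section 6 recovers the points of $M$ from $D$.

## 2. Pinching a pair.

To treat both kinds of space at once, let $\oplus$ denote addition for $\operatorname{Met}$ and maximum for $\operatorname{Hier}$. The choices for $M$ and $N$ are independent. A pseudometric $u$ on $M$ is *admissible* if $u(x,z)\le u(x,y)\oplus u(y,z)$ and $u\le Ld$ for some $L$. Let $C(M)$ be the set of admissible $u$ that also satisfy $u\ge\ell d$ for some $\ell>0$. The space under study consists of the rays of $C(M)$. The pointwise maximum $u\vee v$ of admissible pseudometrics is admissible, and $u\vee td\in C(M)$ for all $t>0$.

For admissible $u$ put

$$H_u(xy,zw)=\min\{u(x,z)\oplus u(y,w),\ u(x,w)\oplus u(y,z)\}.$$

Then $|u(p)-u(q)|\le H_u(p,q)$. If repeated points are allowed in a pair, $H_d$ is a metric on pairs, and it is complete when $M$ is. Identifying the two points of a pair $e$ gives the admissible pseudometric

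$$(u/e)(p)=\min\{u(p),H_u(p,e)\}.$$

For $0<t\le1$ define the *pinched* metric $d^e_t=(d/e)\vee td$. It lies between $td$ and $d$, and $d^e_t(e)=td(e)$. On every other pair it stays bounded away from zero as $t\to0$. Consequently

$$\sup_{b\in C(M)}b(f)/b(e)<\infty\quad\Longrightarrow\quad e=f.\tag{2.1}$$

2.2. *Lemma.* Let $b\in C(M)$, $L=D(b,d)$ and $s=b(e)/d(e)$. Then $|b-sd|\le2L\,(d/e)$.

*Proof.* Since $s\le L$, both $b(p)$ and $sd(p)$ lie in $[0,Ld(p)]$. Both also lie within $LH_d(p,e)$ of $b(e)=sd(e)$. ∎

2.3. *Lemma.* Let $e\ne f$ and $u=(d/e)/f$. The pairs on which $u$ vanishes are $e$, $f$ and, if these meet, the third side of their triangle. If $e$ and $f$ are disjoint, then $u\ge\kappa\min\{d/e,d/f\}$ for some $\kappa>0$.

*Proof.* We have $u(g)=0$ exactly when $g=e$, or $g$ becomes $f$ on identifying the points of $e$. This is the first assertion.

For the second, let $r>0$ be the distance between the sets $e$ and $f$, and put $\kappa=(1+d(e)/r)^{-1}$. If $z\in f$ and $x\in M$, then $H=H_d(xz,e)\ge r$, so $d(x,z)\le d(e)+H\le H/\kappa$. Thus $(d/e)(x,z)\ge\kappa d(x,z)$. It follows that $H_{d/e}(p,f)\ge\kappa H_d(p,f)\ge\kappa(d/f)(p)$. ∎

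2.4. *Lemma.* Let $S\subset M$ be finite, with at least two points. Every metric $a$ on $S$ satisfying the $\oplus$-triangle inequality has an extension $Ea\in C(M)$, and $E$ can be chosen monotone and homogeneous.

*Proof.* Let $L$ and $\ell$ be the largest and smallest values of $a/d$ on the pairs of $S$. Put

$$Ea(x,y)=\min\Big\{Ld(x,y),\ \min_{z,w\in S}\big(Ld(x,z)\oplus a(z,w)\oplus Ld(w,y)\big)\Big\}.$$

Since $a\le Ld$ on $S$, a chain with two shortcuts through $S$ can be replaced by a chain with one. So $Ea$ satisfies the $\oplus$-triangle inequality and extends $a$. Also $\ell d\le Ea\le Ld$. The formula is monotone and homogeneous in $a$. ∎

## 3. The twist of a triangle.

Write $m=\log D$, so that $m(a,c)\le m(a,b)+m(b,c)$. For $a,b,c\in C(M)$ put

$$\sigma(a,b,c)=m(a,b)+m(b,c)+m(c,a),\qquad \operatorname{tw}(a,b,c)=\sigma(a,b,c)-\sigma(a,c,b).$$

Both depend only on the rays. The sum $\sigma(a,b,c)+\sigma(a,c,b)$ is the $\delta_L$-perimeter $\operatorname{per}(a,b,c)$. The *twist* $\operatorname{tw}$ is alternating. The triangle inequality for $m$ shows that $\sigma$ is $1$-Lipschitz in each variable, so $\operatorname{tw}$ is $2$-Lipschitz in each variable.

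The absolute value of the twist can be read off from $\delta_L$. The proof uses the duality between tropical Fermat–Weber problems and transportation problems, for which see [Sabol, Barnhill, Yoshida, and Miura, 2024].

3.1. *Proposition.* For $a_1,a_2,a_3\in C(M)$,

$$\min_{h\in C(M)}\sum_{i=1}^3\delta_L(h,a_i)=\tfrac12\big(\operatorname{per}(a_1,a_2,a_3)+|\operatorname{tw}(a_1,a_2,a_3)|\big).$$

*Proof.* The right side is the larger of the two cyclic sums $\sigma$; call it $F$. Since $m(a_i,a_j)\le m(a_i,h)+m(h,a_j)$, every $h$ gives a sum of at least $F$.

The triangle inequality also shows that $F$ is the maximum of $\sum_i m(a_i,a_{\pi i})$ over all six permutations $\pi$. By linear programming duality for the assignment problem, there are reals $\alpha_i,\beta_j$ with

$$\alpha_i+\beta_j\ge m(a_i,a_j),\qquad \sum\alpha_i+\sum\beta_j=F.$$

Take $h=\bigvee_i\exp(-\alpha_i)a_i$. Then $m(a_i,h)\le\alpha_i$ and $m(h,a_j)\le\beta_j$. ∎

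The sign of the twist is controlled by the next result.

3.2. *Proposition.* If $M$ has at least four points and $K\ge0$, the set of triples of rays with $\operatorname{tw}>K$ is path connected.

*Proof.* We cover this set by path connected cells and show that the cells link up.

*Cells.* Take an ordered triple of pairs $(e,f,g)$, called a *frame*, and numbers

$$0<\alpha,\beta,\gamma\le\rho,\qquad \alpha\beta\gamma>\exp(K)\rho^2.$$

The corresponding *cell* consists of the $(a,b,c)\in C(M)^3$ with

$$a\ge b\ge c\ge a/\rho,\qquad a(e)\ge\alpha b(e),\quad b(f)\ge\beta c(f),\quad \rho c(g)\ge\gamma a(g).\tag{3.3}$$

On a cell, $\sigma(a,b,c)\ge\log(\alpha\beta\gamma/\rho)$ and $\sigma(a,c,b)\le\log\rho$, so $\operatorname{tw}>K$. The three functions $a/b$, $b/c$, $\rho c/a$ are at least $1$ and have product $\rho$. Hence the frame of a nonempty cell consists of three distinct pairs.

Conversely, let $\operatorname{tw}(a,b,c)>K$. Scale so that $D(b,a)=D(c,b)=1$, and put $\rho=D(a,c)$. The suprema of the three functions then have product $\rho^2\exp(\operatorname{tw})$. Choose $e,f,g$ where these suprema are nearly attained, and let $\alpha,\beta,\gamma$ be the values there. This puts the triple in a cell.

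A cell is closed under common scalar multiples and componentwise maxima. For two of its members $\mathbf a,\mathbf a'$, the path $\mathbf a\vee\lambda\mathbf a'$ equals $\mathbf a$ for small $\lambda$ and $\lambda\mathbf a'$ for large $\lambda$. So each cell is path connected modulo scalars.

*Forest frames.* Suppose that $e,f,g$ are distinct and do not form a triangle. Choose a finite tree with vertices in $M$ that has them among its edges, and give its edges positive weights. Taking the largest weight along each path defines an ultrametric $a_0$ on the vertices. Define $b_0$ in the same way after dividing the weight of $e$ by $\rho$. Define $c_0$ after dividing the weights of both $e$ and $f$ by $\rho$.

The *standard triple* $(Ea_0,Eb_0,Ec_0)$ satisfies (3.3) with $\alpha=\beta=\gamma=\rho$. It therefore lies in every cell with this frame and this $\rho$. It depends continuously on $\rho\in(\exp K,\infty)$. Hence the union $U(e,f,g)$ of all cells with a given forest frame is path connected.

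*Exchanges.* Let a second forest frame arise by replacing one member $h$ of the first by a new pair $h'$. There are two cases.

- The four pairs form a forest. Include $h'$ in the tree, and divide its weight whenever that of $h$ is divided.
- The ends of $h'$ are joined by a path in $\{e,f,g\}$. This path must use $h$, since the second frame is a forest. Give $h$ weight $\rho$ and all other edges weight $1$. Then each of $a_0,b_0,c_0$ has the same value on $h'$ as on $h$.

In either case the standard triple lies in the sets $U$ of both frames.

Fix four points $o,x,y,z$. By the exchange property of forests, single replacements lead from any forest frame to some ordering of $\{ox,oy,oz\}$. Any two positions can then be interchanged, as in

$$(ox,oy,oz),\quad(xy,oy,oz),\quad(xy,ox,oz),\quad(oy,ox,oz).$$

So all cells with forest frames lie in one path component.

*Triangular frames.* Let $(a,b,c)$ lie in a cell with frame $(xy,yz,zx)$, and let $x'$ be a fourth point. Restrict $a$ to $\{x,y,z\}$ and adjoin $x'$ as a twin of $x$, by setting

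$$a(x',y)=a(x,y),\quad a(x',z)=a(x,z),\quad a(x',x)=\min\{a(x,y),a(x,z)\}.$$

The $\oplus$-triangle inequality still holds. Extend the result by $E$, and treat $b$ and $c$ likewise. The operation is monotone and homogeneous. So the new triple lies both in the original cell and in a cell with the forest frame $(xy,yz,zx')$. ∎

## 4. Recovering the distortion.

From now on $T$ is as in Theorem 1.2, and $\Lambda=\exp(26\varepsilon)$. Take as reference metric on $N$ a representative $d'$ of the image of the ray of $d$. This changes neither $C(N)$ nor the completeness of $N$.

4.1. *Proposition.* The map $T$ lifts to a map $T:C(M)\to C(N)$ with $Td=d'$ such that, for all $a,b\in C(M)$ and $\lambda>0$, one of the following holds throughout:

$$T(\lambda a)=\lambda Ta,\qquad \Lambda^{-1}D(a,b)\le D(Ta,Tb)\le\Lambda D(a,b);\tag{4.2}$$

$$T(\lambda a)=\lambda^{-1}Ta,\qquad \Lambda^{-1}D(b,a)\le D(Ta,Tb)\le\Lambda D(b,a).\tag{4.3}$$

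In either case,

$$\text{for every }c\in C(N)\text{ there is }b\in C(M)\text{ with }c\le Tb\le\Lambda c.\tag{4.4}$$

*Proof.* Write $\operatorname{tw}'(a,b,c)=\operatorname{tw}(Ta,Tb,Tc)$. The map $T$ changes perimeters by at most $3\varepsilon$. It changes the minimum in 3.1 by at most $6\varepsilon$, since a minimizer in the target is within $\varepsilon$ of the image. Hence

$$\big||\operatorname{tw}'|-|\operatorname{tw}|\big|\le15\varepsilon.$$

Consider a path of triples on which $\operatorname{tw}>18\varepsilon$. By compactness there is $\gamma>0$ such that $|\operatorname{tw}'|\ge3\varepsilon+\gamma$ along it. Subdivide the path into steps that move each coordinate by less than $\gamma/3$. In one step $\operatorname{tw}'$ changes by less than $6\varepsilon+2\gamma$, so it cannot change sign.

By 3.2, $\operatorname{tw}'$ has a constant sign $\tau\in\{1,-1\}$ on the set where $\operatorname{tw}>18\varepsilon$. Since twists are alternating, $|\operatorname{tw}'-\tau\operatorname{tw}|\le15\varepsilon$ whenever $|\operatorname{tw}|>18\varepsilon$. On the remaining triples $|\operatorname{tw}'|\le33\varepsilon$. Thus for all triples

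$$|\operatorname{tw}'-\tau\operatorname{tw}|\le51\varepsilon.$$

Each ray of $C(M)$ contains exactly one $a$ with $m(a,d)=m(d,a)$. Call it normalized, and do the same in $C(N)$ with $d'$. For normalized $a,b$ we have $\operatorname{tw}(a,b,d)=m(a,b)-m(b,a)$, so

$$2m(a,b)=\delta_L(a,b)+\operatorname{tw}(a,b,d).$$

Lift $T$ by sending normalized metrics to normalized metrics. Then $m(Ta,Tb)$ is within $26\varepsilon$ of $m(a,b)$ if $\tau=1$, and of $m(b,a)$ if $\tau=-1$. Extend the lift by $T(\lambda a)=\lambda^\tau Ta$. Finally, (4.4) follows by choosing $b$ with $\delta_L(Tb,c)\le\varepsilon$ and rescaling it. ∎

## 5. Reversal is impossible.

5.1. *Proposition.* Alternative (4.3) does not occur.

*Proof.* Assume (4.3). Write $A\lesssim B$ if $A\le\Lambda^kB$ for an absolute constant $k$, and $A\approx B$ if this holds both ways. So $a\lesssim b$ is equivalent to $Tb\lesssim Ta$.

For an admissible pseudometric $v$ on $N$ and $b\in C(M)$, put

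$$\Phi_v(b)=\sup_p\frac{v(p)}{Tb(p)}.$$

This is homogeneous of degree one in $b$, and $a\lesssim b$ implies $\Phi_v(a)\lesssim\Phi_v(b)$. Moreover

$$\Phi_v(a\vee b)\lesssim\max\{\Phi_v(a),\Phi_v(b)\}.\tag{5.2}$$

To see this, scale $v$ so that $v\le Ta$ and $v\le Tb$. For small $t$ the metric $v\vee td'$ satisfies the same two inequalities. By (4.4) it is $\approx Tc$ for some $c$. Then $a\vee b\lesssim c$, so $v\lesssim Tc\lesssim T(a\vee b)$.

Next we show that for each pair $e$ of $M$ there is an admissible $v_e$ on $N$ with

$$\Phi_{v_e}(b)\approx b(e)/d(e)\qquad\text{for all }b\in C(M).\tag{5.3}$$

The metrics $b_t=t^{-1}d^e_t$ increase as $t$ decreases. They satisfy $b_t\ge d$ and $b_t(e)=d(e)$. Let $v_e=\limsup_{t\to0}Tb_t$, taken pointwise. It is admissible, and $v_e\lesssim Tb_t$ for every $t$.

With $s,L$ as in 2.2 we have $b\le(s+2Lt)b_t$. Hence $v_e\lesssim(s+2Lt)Tb$, and letting $t\to0$ gives $\Phi_{v_e}(b)\lesssim s$.

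For the opposite inequality it is enough, by homogeneity, to show that $v_e\le Tb$ implies $s\lesssim1$. Choose $c_t$ with $Tc_t\approx Tb\vee Tb_t$. Then $c_t\lesssim b$ and $c_t\lesssim b_t$. So the pointwise supremum $c=\sup_tc_t$ belongs to $C(M)$, and $c(e)\lesssim d(e)$. For every $t$ we have $Tc\lesssim Tb\vee Tb_t$. In the limit, $Tc\lesssim Tb\vee v_e=Tb$. Thus $b\lesssim c$ and $b(e)\lesssim d(e)$, which proves (5.3).

Now take two disjoint pairs $e,f$ of $M$. By (5.3), $v_e$ and $v_f$ are nonzero. There is a pair $p$ of $N$ on which both are positive. Suppose not, and choose $x,y$ with $v_e(x,y)>0$, so that $v_f(x,y)=0$. Every point has positive $v_e$-distance from $x$ or from $y$. It therefore has zero $v_f$-distance from both, which makes $v_f=0$.

Put $w=v_e\vee v_f$ and $v=w/p$. We claim that $v=0$. Since $v\le w$,

$$\Phi_v(b)\lesssim\max\{b(e)/d(e),\ b(f)/d(f)\}.\tag{5.4}$$

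Given $\eta>0$ and $t>0$, choose $b$ with $Tb\approx(v/\eta)\vee td'$. Then $\Phi_v(b)\lesssim\eta$. Since $v(p)=0$, we also have $Tb(p)\lesssim td'(p)$. By (5.3), we can therefore fix $t$ so small that $b(e)\ge2d(e)$ and $b(f)\ge2d(f)$.

At any pair where $b<d$, Lemma 2.2 now gives $d\le2L\min\{d/e,d/f\}$. By Lemma 2.3 there is a constant $A$ such that, with $u=(d/e)/f$,

$$d\le b\vee(Au\vee\eta d).$$

Since $u$ vanishes on $e$ and $f$, (5.4) gives $\Phi_v(Au\vee\eta d)\lesssim\eta$, whatever the size of $A$. Then (5.2) gives $\Phi_v(d)\lesssim\eta$. As $\eta$ is arbitrary, $v=0$.

The equation $w/p=0$ says that every point of $N$ has zero $w$-distance from one of the two points of $p$. So $v_e$ and $v_f$ are determined in the same way by their values on $p$, and are proportional. By (5.3), $b(f)/b(e)$ is bounded on $C(M)$. This contradicts (2.1). ∎

## 6. Recovering the points.

We now have (4.2) and (4.4). They imply that, for $a,a',b\in C(M)$,

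$$b\le a+a'\quad\Longrightarrow\quad Tb\le\Lambda^3(Ta+Ta').\tag{6.1}$$

Indeed, for $0<\eta<1$ put $c=(Ta/\eta)\vee(Ta'/(1-\eta))$, and choose $h$ with $c\le Th\le\Lambda c$. Then $a\le\eta\Lambda h$ and $a'\le(1-\eta)\Lambda h$. So $b\le\Lambda h$ and $Tb\le\Lambda^3c$. At a given pair $p$, take $\eta=Ta(p)/(Ta(p)+Ta'(p))$.

6.2. *Proposition.* For each pair $e$ of $M$ there is a pair $\theta e$ of $N$ such that

$$\Lambda^{-3}\frac{b(e)}{d(e)}\le\frac{Tb(\theta e)}{d'(\theta e)}\le\Lambda^3\frac{b(e)}{d(e)}\qquad\text{for all }b\in C(M).\tag{6.3}$$

The map $\theta$ is a bijection between the sets of pairs.

*Proof.* Since $D(d,d^e_t)=1/t$, there is a pair $p_t$ of $N$ with

$$(Td^e_t)(p_t)\le2\Lambda t\,d'(p_t).$$

Put $s_t(b)=Tb(p_t)/d'(p_t)$. With $s,L$ as in 2.2, we have $b\le sd+2Ld^e_t$ and $sd\le b+2Ld^e_t$. Apply (6.1) and evaluate at $p_t$. This gives

$$s_t(b)\le\Lambda^3(s+4L\Lambda t),\qquad s\le\Lambda^3(s_t(b)+4L\Lambda t).\tag{6.4}$$

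So (6.3) will follow if $p_t$ converges, for $H_{d'}$, to a pair of distinct points.

Fix $t$, put $c=(d'/p_t)\vee td'$, and choose $b$ with $c\le Tb\le\Lambda c$. For this $b$ we have $L\le\Lambda^2$ and $s_t(b)\le\Lambda t$. The second inequality in (6.4) gives $s\le5\Lambda^6t$. The first, applied at any $r\le t$, then gives $s_r(b)\le9\Lambda^9t$. Since $d'/p_t\le Tb$,

$$\min\{d'(p_r),H_{d'}(p_r,p_t)\}\le9\Lambda^9t\,d'(p_r).$$

Let $t_0=1/(18\Lambda^9)$. For $t\le t_0$ the minimum cannot be $d'(p_r)$, so

$$H_{d'}(p_r,p_t)\le9\Lambda^9t\,d'(p_r)\qquad(0<r\le t\le t_0).\tag{6.5}$$

Taking $t=t_0$ shows that $\frac23d'(p_{t_0})\le d'(p_r)\le2d'(p_{t_0})$. Thus (6.5) is a Cauchy condition. As $N$ is complete, $p_t$ converges to a pair $\theta e$, and its two points are distinct. This proves (6.3).

Injectivity of $\theta$ follows from (6.3) and (2.1). For surjectivity, use (4.4) to choose a homogeneous map $R:C(N)\to C(M)$ with $Rd'=d$ and $c\le TRc\le\Lambda c$. Then $\Lambda^{-1}b\le RTb\le\Lambda^2b$, and $R$ satisfies (4.2) and (4.4) with $\Lambda^3$ in place of $\Lambda$.

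Since $M$ is complete, the first part of the proof applies to $R$. Given a pair $q$ of $N$, it yields a pair $e$ of $M$ such that the quantities

$$Tb(q),\quad RTb(e),\quad b(e),\quad Tb(\theta e)$$

agree up to factors independent of $b$. By (4.4) and (2.1), $q=\theta e$. ∎

*Proof of Theorem 1.2.* Three distinct pairs $e,f,g$ form a triangle if and only if $b(g)/(b(e)+b(f))$ is bounded on $C(M)$. One direction is the triangle inequality. For the other, use Lemma 2.3 and the metrics $((d/e)/f)\vee td$. By (6.3) and (4.4), both $\theta$ and $\theta^{-1}$ preserve triangles. Hence they also preserve the relation that two pairs meet.

We now argue as in [Whitney, 1932]. Since $\theta$ is bijective, $N$ also has at least four points. The maximal families of pairwise meeting pairs are the triangles and the *stars*, a star being the set of all pairs through one point. So $\theta$ maps the stars of $M$ bijectively to those of $N$. This defines a bijection $\varphi:M\to N$ with $\theta(xy)=\{\varphi x,\varphi y\}$.

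Put $\lambda_e=d'(\theta e)/d(e)$. By (6.3), $Tb(\theta e)$ is within a factor $\Lambda^3$ of $\lambda_eb(e)$. Let $e,f,g$ form a triangle, and take $b=d^g_t$. As $t\to0$, $b(g)$ tends to zero, while $b(e)$ and $b(f)$ have a common positive limit. The inequality $Tb(\theta e)\le Tb(\theta f)+Tb(\theta g)$ therefore gives $\lambda_e\le\Lambda^6\lambda_f$.

Any two pairs meet a common third pair, so $\lambda_e\le\Lambda^{12}\lambda_f$ for all $e,f$. It follows that

$$\delta_L(Tb,\varphi_*b)\le18\log\Lambda=468\,\varepsilon.$$

The case $b=d$ shows that $\varphi$ is bi-Lipschitz.

Finally, suppose that $\psi$ also satisfies the conclusion. Then $\pi=\psi^{-1}\varphi$ moves all elements of $C(M)$ by a bounded Lipschitz distance. If $\pi e\ne e$ for some pair $e$, take $b=d^e_t$ and let $t\to0$. The ratio $b(\pi p)/b(p)$ tends to infinity at $p=e$ and to zero at $p=\pi^{-1}e$, a contradiction. So $\pi$ fixes every pair and is the identity. ∎

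## 7. Single link clustering.

For a metric $a$ on a finite set, let $a_{sl}$ be its single link ultrametric, and let $dsq(a)=D(a,a_{sl})$. Theorems 3.4 and 4.1 of [Hazewinkel, 1995] state that

$$\delta_L(a,u)\ge\delta_L(a,a_{sl})=\log dsq(a)\qquad\text{for every ultrametric }u.\tag{7.1}$$

This bound compares a metric with trees on the same set. Theorem 1.2 turns it into a bound for arbitrary maps, which need not respect the objects being classified.

7.2. *Corollary.* Let $M$ be complete with at least four points, and let $N$ be a complete ultrametric space. If there is an $\varepsilon$-isometry $T:\operatorname{Met}(M)\to\operatorname{Hier}(N)$, then $M$ and $N$ have the same finite number $n$ of points, and

$$\varepsilon\ge\tfrac1{500}\log(n-1).$$

Moreover, there is a bijection $\varphi$ with $\delta_L(Ta,\varphi_*a_{sl})\le1000\,\varepsilon$ for all $a$. Conversely, on $n$ points, single link clustering is a $2\log(n-1)$-isometry from the metrics onto the hierarchies.

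*Proof.* Let $\varphi$ be as in 1.2. Every $a\in\operatorname{Met}(M)$ is within $500\varepsilon$ of the ultrametric $\varphi_*^{-1}Ta$. Choose $k$ points of $M$, give them the metric $|i-j|$, and extend it by 2.4. On these points $dsq=k-1$, and restriction does not increase $\delta_L$. So (7.1) gives $\log(k-1)\le500\varepsilon$. This proves finiteness and the lower bound.

By (7.1) again, $\delta_L(a,a_{sl})\le500\varepsilon$ for all $a$, which gives the second assertion. For the converse, the triangle inequality gives $dsq(a)\le n-1$, and single link clustering fixes every ultrametric. ∎

## 8. Examples.

The following examples show the role of the hypotheses in Theorem 1.2.

*The triangle inequality.* The space of all definite dissimilarities on a finite set becomes a normed space after taking logarithms. Multiplication by arbitrary positive weights on the pairs is an isometry of it, and so is $a\mapsto1/a$. Both alternatives of 4.1 occur, and there is no rigidity.

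*Completeness.* Every member of $C(M)$ extends uniquely to the completion of $M$. Thus $\operatorname{Met}((0,1))$ and $\operatorname{Met}([0,1])$ are isometric, although the intervals are not homeomorphic.

*Additive error.* If $d$ is an ultrametric and $s>0$, then $a\mapsto a^s$ maps $\operatorname{Hier}(M,d)$ onto $\operatorname{Hier}(M,d^s)$ and multiplies all distances by $s$. Let $M$ be an ultrametric Cantor set of finite positive Hausdorff dimension. For $s\ne1$ the spaces $(M,d)$ and $(M,d^s)$ have different dimensions, so they are not bi-Lipschitz equivalent. For hierarchies, therefore, the additive error cannot be replaced by a multiplicative one, however close to $1$.

*Four points.* On three points the hierarchies form three half-lines, joined at the tree with a single level. By 3.1 the twist vanishes identically. The identity map then has lifts satisfying each of (4.2) and (4.3), so Proposition 5.1 fails. Theorem 1.2 makes no assertion in this case.

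## References.

1. J.R. Acosta-Portilla, *Intrinsic Hilbert metrics on cones of equivalent norms*, arXiv:2609.28922, 2026.
2. D. Burago, Yu. Burago, S. Ivanov, *A course in metric geometry*, Amer. Math. Soc., 2001.
3. S. Francaviglia, A. Martino, *The isometry group of Outer Space*, Adv. Math. 231 (2012), 1940–1973.
4. G. Grindstaff, *The isometry group of phylogenetic tree space is $S_n$*, arXiv:1901.02982, 2019.
5. M. Hazewinkel, *Lipshits distance and hierarchical clustering*, Report AM-R9506, CWI, Amsterdam, 1995.
6. D.H. Hyers, S.M. Ulam, *On approximate isometries*, Bull. Amer. Math. Soc. 51 (1945), 288–292.
7. M. Kandić, M. Roelands, *Isometries for Hilbert's metric on vector lattices of continuous functions*, arXiv:2611.20046, 2026.
8. K. Koshino, *Isometries between spaces of metrics*, arXiv:2501.08030, 2025.
9. K. Koshino, *Banach–Stone type theorems on uniformly continuous and lipschitz continuous pseudometrics*, arXiv:2603.23369, 2026.
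10. B. Lemmens, M. Roelands, M. Wortel, *Isometries of infinite dimensional Hilbert geometries*, arXiv:1405.4147, 2014.
11. A. Monod, B. Lin, R. Yoshida, Q. Kang, *Tropical geometry of phylogenetic tree space: a statistical perspective*, arXiv:1805.12400, 2018.
12. J. Sabol, D. Barnhill, R. Yoshida, K. Miura, *Tropical Fermat–Weber polytropes*, arXiv:2402.14287, 2024.
13. M.E. Shanks, *The space of metrics on a compact metrizable space*, Amer. J. Math. 66 (1944), 461–469.
14. C. Walsh, *Gauge-reversing maps on cones, and Hilbert and Thompson isometries*, Geom. Topol. 22 (2018), 55–104.
15. H. Whitney, *Congruent graphs and the connectivity of graphs*, Amer. J. Math. 54 (1932), 150–168.
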